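\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{Examining Bayesian stupefaction in repeated counts: collapse thresholds for the scale prior and a lower bound for regular hierarchical priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
More data can make a Bayesian analysis worse. Link (2013) called this stupefaction and advised the scale prior $1/N$ for animal abundance. Gopalaswamy and Delampady (2016) showed that posterior propriety is easily obtained in model $M_0$, and suggested that stupefaction is a matter of the likelihood. We ask how far propriety can be improved to consistency when many sites share a capture probability $p$ and each is counted $K\ge2$ times without marking. Under the scale prior the posterior is always proper, yet it collapses to $p=0$. If sites without captures are discarded, we find the exact condition for collapse when $K=2$, for every abundance distribution with finite mean. With $N$ animals at each site it reads $KN(1-p)^{KN-1}\ge1$, and this condition is exact for every $K$ once $KNp$ exceeds a constant depending on $K$. We then prove that no smooth, identifiable, finite-dimensional abundance model with a regular tail protects the inference. For all but a discrete set of values of $p$, a misspecification of size $\varepsilon$ displaces the posterior by at least a multiple of $\varepsilon$. With marks one parameter prevents this, and without marks an infinite-dimensional prior does.
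\end{abstract}

\section{Introduction}

The prior for a population size $N$ has a long history of causing trouble. Kahn (1987) showed that, for repeated binomial counts, the right tail of the posterior is governed by the prior. Link (2013) drew on this to warn against the discrete uniform prior. He gave two reasons. The posterior may be improper, and further data may leave the analyst knowing less, which he named Bayesian stupefaction. His remedy was the scale prior $\pi(N)\propto1/N$.

Gopalaswamy and Delampady (2016) answered the first concern. Model $M_0$ (Otis et al.\ 1978) records the number of distinct animals caught, which Kahn's counts omit. They proved that in $M_0$ a single recapture makes the posterior proper under either prior. They left the second concern open, suggesting that it too may depend on how efficient the likelihood is.

Here we take up the second concern. We let data accumulate by adding sites, and we read stupefaction as the posterior eventually excluding the true capture probability. Specifically, we:
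\begin{enumerate}
\item Show that the scale prior itself suffers an extreme form of stupefaction under Kahn's likelihood. We find exactly when it does so for two occasions, and for any number of occasions when the sites have equal abundance and the expected count is large enough (Theorem 1).
\item Prove that estimating the prior within a regular parametric family, of any finite dimension, cannot remove stupefaction from Kahn's likelihood (Theorem 2).
\item Show that both failures disappear if the animals are marked or if a suitable infinite-dimensional prior is used (Proposition 3).
\end{enumerate}

\section{Methods}

\subsection{Comparing the Kahn (1987) and $M_0$ models over many sites}

There are $S$ sites. Their abundances are independent draws from a distribution $G$ on $\{0,1,\dots\}$, whose mean is assumed throughout to be positive and finite. On each of $K\ge2$ occasions every animal is caught independently with probability $p$, whose true value is $p_0\in(0,1)$. Write
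\[
q=1-p,\qquad q_0=1-p_0,\qquad z=q^K,\qquad P=1-z .
\]
At one site, let $x=(x_1,\dots,x_K)$ be the counts, $T$ their total, and $M$ the number of distinct animals caught. The two likelihoods are
\begin{align}
\text{Kahn:}\quad & f_p(x|N)=p^Tq^{KN-T}\prod_{j=1}^K\binom N{x_j},\label{kahn}\\
M_0:\quad & \binom NMp^Tq^{KN-T}.\label{m0}
\end{align}
Unless stated otherwise, $p$ has a Beta$(a,b)$ prior and the abundances have independent priors $\pi$.

We call the posterior \emph{consistent} if it almost surely concentrates at $p_0$ as $S\to\infty$. We say that it \emph{collapses} if it almost surely concentrates at $p=0$.

Propriety already changes with many sites. Under the uniform prior, summing (\ref{m0}) over $N$ gives $p^Tq^{KM-T}P^{-M-1}$, which is of order $p^{T-M-1}$ near zero. If $R$ is the total number of recaptures, the posterior is therefore proper if and only if $R+a>S$. The case $S=1$ is the uniform-prior condition in Theorem 1 of Gopalaswamy and Delampady (2016). Their one recapture has become one recapture per site. The scale prior has no such difficulty, so we examine it next.

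\subsection{Establishing conditions for collapse under the scale prior}

Let $\pi(N)=1/N$ for $N\ge1$. This formula does not determine $w=\pi(0)$, so we allow any $w\in[0,\infty]$. The limiting case $w=\infty$ amounts to discarding the sites where nothing was caught. Put
\[
D(G,p_0)=\sum_{N\ge1}G(N)\,\frac{KN}{KN-1}\left\{1-KNq_0^{KN-1}\right\}.
\]

\noindent{\bf Theorem 1 (for the scale prior).} {\it Under likelihood (\ref{kahn}) and the scale prior, the posterior is proper for all data. Moreover:
\begin{enumerate}
\item[(a)] If $w<\infty$, it collapses for every $K\ge2$, $G$ and $p_0$.
\item[(b)] If $w=\infty$ and $K=2$, it collapses if and only if $D(G,p_0)\le0$.
\item[(c)] For each $K\ge2$ there is a constant $\Lambda_K$ with the following property. If $w=\infty$, every site holds $N$ animals, and $KNp_0\ge\Lambda_K$, then the posterior collapses if and only if
\begin{equation}
KN(1-p_0)^{KN-1}\ge1.\label{threshold}
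\end{equation}
\item[(d)] If $w=\infty$ and $\pi(1)$ is raised from $1$ to $1+(K-1)/(2K)$, it does not collapse for any $K\ge2$, $G$ or $p_0$.
\end{enumerate}}

\noindent{\bf Proof.} The sign of $D$ is that of the expected score at $p=0$. The main work is to show that this local quantity decides whether zero is the global maximum of the expected log likelihood. Appendix 5.2 gives the details.

\subsection{Establishing a lower bound for hierarchical priors}

A natural response to Theorem 1 is to learn the prior from the sites. One takes a family $\{\pi_\eta\}$ of abundance distributions and places a prior on $\eta$. With likelihood (\ref{kahn}) this is the $N$-mixture model of Royle (2004). We ask whether some family is rich enough that inference about $p$ survives when $G$ lies slightly outside it.

Let $\eta$ range over a compact convex set $H\subset\mathbb R^d$, where $d\ge0$ is arbitrary. Call the family \emph{regular at} $\eta_0\in H$ if the following hold.
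\begin{enumerate}
\item[(R1)] Each $\pi_\eta$ is a strictly positive probability mass function on $\{0,1,\dots\}$. It is twice continuously differentiable in $\eta$, with derivatives bounded on $H$ by a polynomial in $N$.
\item[(R2)] We have $\pi_\eta\ne\pi_{\eta_0}$ for $\eta\ne\eta_0$, the $d$ sequences $\partial_i\pi_{\eta_0}$ are linearly independent, and $\sum_N\pi_{\eta_0}(N)\{N+\sup_\eta|\log\pi_\eta(N)|\}<\infty$.
\item[(R3)] The ratio $\pi_{\eta_0}(N+1)/\pi_{\eta_0}(N)$ converges, and is at most one for large $N$.
\end{enumerate}
These conditions hold for the Poisson and negative binomial families, their zero-inflated versions, and the Poisson--lognormal family, when $H$ lies in the interior of the usual parameter space.

\medskip
\noindent{\bf Theorem 2 (for hierarchical priors).} {\it Consider likelihood (\ref{kahn}) with $K\ge2$, a family regular at $\eta_0$, and any proper prior with full support on $[0,1]\times H$. There is a set $\mathcal E\subset(0,1)$, with no accumulation point in $(0,1)$, such that the following holds for each $p_0\notin\mathcal E$.

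There are $c>0$ and a finitely supported sequence $g$ such that, for every small enough $\varepsilon>0$, $G=\pi_{\eta_0}+\varepsilon g$ is a probability distribution and, under $(G,p_0)$,
\[
\Pr\bigl(|p-p_0|\le c\varepsilon\ \big|\ \text{data}\bigr)\longrightarrow0
\]
almost surely, exponentially fast in $S$.}

\medskip
\noindent{\bf Proof.} Protection against every $g$ requires a certain function of $N$, depending on $p_0$, to lie in the span of $1$, $N$ and the scores of the family. We expand this function about $p_0=1$ and show that its coefficients span a space of infinite dimension. Appendix 5.3 gives the details.

\medskip
The next statement shows that Theorem 2 needs both the absence of marks and the finite dimension. Part (a) is the classical conditional likelihood argument (see Sanathanan 1972), included for comparison.

\medskip
\noindent{\bf Proposition 3.} {\it (a) Under likelihood (\ref{m0}), the scale prior with $w=\infty$ gives a consistent posterior for every $G$ and $p_0$. So does the Poisson$(\lambda)$ family with a proper prior of full support, if $\lambda$ ranges over a compact interval in $(0,\infty)$ containing the mean of $G$.

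(b) Under likelihood (\ref{kahn}), there is a single prior on the set of all abundance distributions whose posterior is consistent for every $G$ and $p_0$.}

\medskip
\noindent{\bf Proof.} See Appendix 5.4.

\section{Conclusions}

Collapse is not confined to extreme parameter values. With two visits and empty records discarded, the largest $p_0$ at which it occurs is $1-(2N)^{-1/(2N-1)}$:
\begin{center}
\begin{tabular}{l|ccccc}
Animals per site & 1&2&5&10&100\\\hline
Largest $p_0$ giving collapse & 0.500&0.370&0.226&0.146&0.026
\end{tabular}
\end{center}
For large $N$, condition (\ref{threshold}) says that the expected total count at a site must exceed roughly $\log(KN)$ if collapse is to be avoided. Below that level, adding sites sends the posterior abundance of every site with a capture to infinity. The posterior stays proper throughout, so a check of propriety gives no warning. The same prior is consistent if the animals are marked.

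Theorem 2 and Proposition 3 measure what the marks are worth. With them, one parameter in the abundance model protects $p$ from misspecification. Without them, no finite number of parameters in a regular family does so. The counts still identify $p$, but a hierarchical analysis must be given unlimited flexibility to recover it for every $G$.

\section{Discussion}

These results support the suggestion of Gopalaswamy and Delampady (2016) that stupefaction depends on the likelihood. They also show that conditions for propriety cannot be read as conditions for learning. We relate them to three lines of earlier work.

\begin{enumerate}
\item Instability in the binomial $N$ problem is well known (Olkin et al.\ 1981; Raftery 1988). Schmidt-Hieber et al.\ (2021) prove posterior contraction for one population as the number of counts grows. Dennis et al.\ (2015) study infinite $N$-mixture estimates in finite samples, and a recent preprint (arXiv:2612.21556) gives likelihood boundaries for time-to-detection surveys. The collapse in Theorem 1 is of a different kind, since it occurs with probability one as the sample grows. Our expansion over the latent $M$ is closely related to the representations of Dennis et al.\ (2015) and Kim and Tak (2026).

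\item Barker et al.\ (2018), Link et al.\ (2018) and Knape et al.\ (2018) show, by examples and simulation, that particular $N$-mixture models are sensitive to their assumptions. Such examples leave open whether a better abundance family would be insensitive to $G$. Theorem 2 excludes all regular families at once. We know of no earlier result of this kind.

\item Inconsistency caused by incidental parameters goes back to Neyman and Scott (1948), and its nonparametric cure to Kiefer and Wolfowitz (1956). Neuhaus et al.\ (1994) show that parametric mixing families can be robust for binary matched pairs, and Arellano and Bonhomme (2009) characterize bias-reducing priors for panel data. As in that literature, we begin with the expected score. The Markov kernel in Appendix 5.3 is the one used by Eaton (1992).
\end{enumerate}

Our results have limits. We have not computed $\Lambda_K$, although Appendix 5.2 shows that some restriction is needed for large $K$. Theorem 1(d) prevents collapse but does not claim consistency. Theorem 2 is local, its constant $c$ depends on the family and on $p_0$, and we do not know whether (R3) can be dropped. We have not treated heterogeneity in $p$.

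\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Arellano, M. and Bonhomme, S. (2009). Robust priors in nonlinear panel data models. \emph{Econometrica} 77, 489--536.

Barker, R. J., Schofield, M. R., Link, W. A. and Sauer, J. R. (2018). On the reliability of N-mixture models for count data. \emph{Biometrics} 74, 369--377.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. \emph{Ann. Math. Statist.} 37, 51--58.

Dennis, E. B., Morgan, B. J. T. and Ridout, M. S. (2015). Computational aspects of N-mixture models. \emph{Biometrics} 71, 237--246.

Eaton, M. L. (1992). A statistical diptych: admissible inferences---recurrence of symmetric Markov chains. \emph{Ann. Statist.} 20, 1147--1179.

Gopalaswamy, A. M. and Delampady, M. (2016). Examining posterior propriety in the Bayesian analysis of capture-recapture models. arXiv:1611.02403.

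Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Holgate, P. (1970). The modality of some compound Poisson distributions. \emph{Biometrika} 57, 666--667.

Kahn, W. D. (1987). A cautionary note for Bayesian estimation of the binomial parameter $n$. \emph{Amer. Statist.} 41, 38--40.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 887--906.

Kim, J. I. and Tak, H. (2026). From marginal counts to population size: a chicken-egg Gibbs sampler for the binomial N problem. arXiv:2612.34258.

Knape, J. et al. (2018). Sensitivity of binomial N-mixture models to overdispersion: the importance of assessing model fit. \emph{Methods Ecol. Evol.} 9, 2102--2114.

Link, W. A. (2013). A cautionary note on the discrete uniform prior for the binomial $N$. \emph{Ecology} 94, 2173--2179.

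Link, W. A., Schofield, M. R., Barker, R. J. and Sauer, J. R. (2018). On the robustness of N-mixture models. \emph{Ecology} 99, 1547--1551.

Neuhaus, J. M., Kalbfleisch, J. D. and Hauck, W. W. (1994). Conditions for consistent estimation in mixed-effects models for binary matched-pairs data. \emph{Canad. J. Statist.} 22, 139--148.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.

Olkin, I., Petkau, A. J. and Zidek, J. V. (1981). A comparison of $n$ estimators for the binomial distribution. \emph{J. Amer. Statist. Assoc.} 76, 637--642.

Otis, D. L., Burnham, K. P., White, G. C. and Anderson, D. R. (1978). Statistical inference from capture data on closed animal populations. \emph{Wildlife Monographs} 62.

Raftery, A. E. (1988). Inference for the binomial $N$ parameter: a hierarchical Bayes approach. \emph{Biometrika} 75, 223--228.

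Royle, J. A. (2004). N-mixture models for estimating population size from spatially replicated counts. \emph{Biometrics} 60, 108--115.

Sanathanan, L. (1972). Estimating the size of a multinomial population. \emph{Ann. Math. Statist.} 43, 142--152.

Schmidt-Hieber, J. et al. (2021). Posterior analysis of $n$ in the binomial $(n,p)$ problem with both parameters unknown. \emph{Ann. Statist.} 49; arXiv:1809.02443.

Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.

\emph{When do time-to-detection surveys give finite abundance estimates?} (2026). arXiv:2612.21556.
\par}

\section{Appendices}

\subsection{A concentration lemma}

We use the following form of the arguments of Wald and of Berk (1966).

\medskip
\noindent{\bf Lemma 4.} {\it Let $\Pi$ be a prior with full support on a compact metric space, and let $X_1,X_2,\dots$ be i.i.d. Let $L_\theta(x)\in[0,C]$ be continuous in $\theta$, and put $\ell(\theta)=\E\log L_\theta(X)$. Suppose that $\ell$ is finite and continuous at $\theta_1$, and that $\ell(\theta)<\ell(\theta_1)$ on a closed set $A$. Then the distribution proportional to $\prod_{i\le S}L_\theta(X_i)\,\Pi(d\theta)$ almost surely gives exponentially small mass to some neighbourhood of $A$.}

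\medskip
\noindent{\bf Proof.} By monotone convergence, each point of $A$ lies in an open ball $B$ with $\E\log\sup_BL_\theta(X)<\ell(\theta_1)$. Cover $A$ by finitely many such balls, and choose $\kappa>0$ so that these expectations are at most $\ell(\theta_1)-2\kappa$. By the strong law, the integral over the balls is at most $\exp[S\{\ell(\theta_1)-2\kappa+o(1)\}]$. On some neighbourhood of $\theta_1$ we have $\ell>\ell(\theta_1)-\kappa$. By Jensen's inequality and the strong law, the integral over it is at least $\exp[S\{\ell(\theta_1)-\kappa-o(1)\}]$. \hfill$\square$

\subsection{Proof of the theorem for the scale prior}

\paragraph{Two forms of the integrated likelihood.}
For $T\ge1$ put $m_p(x)=\sum_{N\ge1}f_p(x|N)/N$. Let $c_m(x)$ be the number of $m\times K$ binary matrices with column sums $x$ and no zero row. Then $\prod_j\binom N{x_j}=\sum_mc_m(x)\binom Nm$. Since $\sum_NN^{-1}\binom Nmz^N=(z/P)^m/m$,
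\begin{equation}
m_p(x)=\sum_{m=1}^Tc_m(x)\frac{p^Tq^{Km-T}}{mP^m}.\label{latent}
\end{equation}

Given $N$ and $T$, the counts have a multivariate hypergeometric law $h_N$. Let $h_\infty$ be the multinomial law with $T$ trials and equal cell probabilities, and write $\E_N,\E_\infty$ for the corresponding expectations. The function (\ref{latent}) extends continuously to $[0,1]$, with $m_0=h_\infty/T>0$. In particular $\Pr(N\le B|x,p)\to0$ as $p\to0$, for each $B$. This is why collapse sends the abundances to infinity.

The ratio $r_p=m_p/m_0$ is
\begin{equation}
r_p(x)=\Bigl(\frac{Kpq^{K-1}}P\Bigr)^T\sum_{k=0}^{T-1}e_k(x)\Bigl(\frac Pz\Bigr)^k,\qquad e_k=\frac{T\,c_{T-k}}{(T-k)\,c_T}.\label{series}
\end{equation}
For a second form, let $L_T$ be the time of the $T$th success in Bernoulli$(p)$ trials. As $\Pr(L_T=L)=(T/L)\binom LTp^Tq^{L-T}$,
\begin{equation}
r_p(x)h_\infty(x)=K\sum_N\Pr(L_T=KN)\,h_N(x).\label{negbin}
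\end{equation}
These formulas give
\begin{equation}
m_p\le K,\qquad q^{(K-1)T}\le r_p\le K^{T+1}.\label{crude}
\end{equation}
A site with $T=0$ contributes the factor $w-\log P$ if $w<\infty$, and $1$ if $w=\infty$. Every power of this factor is integrable against a beta density, so the posterior is proper.

\paragraph{The slope at zero.}
Put $\Delta(p)=\E[\log r_p(X);T\ge1]$. By (\ref{crude}), $\Delta$ is bounded above and is continuous on $[0,1)$, with $\Delta(0)=0$. For $T\ge2$, direct counting gives $e_1=\sum_{i<j}x_ix_j/(T-1)$. The derivative of (\ref{series}) at $p=0$ is therefore
\[
\dot r(x)=-\frac{(K-1)T}2+1_{\{T\ge2\}}\frac K{T-1}\sum_{i<j}x_ix_j .
\]
We have $\E_N\sum_{i<j}x_ix_j=\binom T2(K-1)N/(KN-1)$. So for $T\ge2$, $\E_N\dot r=(K-1)T/\{2(KN-1)\}$ and $\E_\infty\dot r=0$. Averaging over $T\sim\mathrm{Bin}(KN,p_0)$ gives
\begin{align}
\E[\dot r;T\ge1|N]&=\frac{K-1}2\Bigl\{\frac{\E[T;T\ge2|N]}{KN-1}-\Pr(T=1|N)\Bigr\}\nonumber\\
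&=\frac{(K-1)p_0}2\,\frac{KN}{KN-1}\bigl\{1-KNq_0^{KN-1}\bigr\}.\label{slope}
\end{align}
By Fatou's lemma and the lower bound in (\ref{crude}), $\liminf_{p\to0}\Delta(p)/p\ge(K-1)p_0D/2$.

If $w=\infty$ and $D>0$, Lemma 4 with $A=\{0\}$ now rules out collapse. This proves the ``only if'' parts of (b) and (c). For the ``if'' parts it suffices, by Lemma 4 with $\theta_1=0$, to show that $\Delta<0$ on $(0,1]$. Since $r_1=0$ when $T=1$, we have $\Delta(1)=-\infty$, and we may assume $p<1$.

\paragraph{Part (a).}
Up to a constant, the expected log likelihood is $\Delta(p)+\Pr(T=0)\log(w-\log P)$. It is bounded above on each interval $[\delta,1]$ and tends to infinity as $p\to0$. Apply Lemma 4 on $[p_1,1]$, with $A=[\delta,1]$ and $\theta_1=p_1$ small enough.

\paragraph{Part (d).}
The extra mass adds $\{(K-1)/2K\}p^Tq^{K-T}$ to $m_p(x)$ when all $x_j\le1$. This leaves $m_0$ unchanged, raises $\dot r$ to zero for $T=1$, and leaves $\dot r$ unchanged for $T\ge2$. The negative term in the first line of (\ref{slope}) disappears. The expected slope is then positive, and the argument above rules out collapse.

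\paragraph{Part (b).}
Let $K=2$ and $D\le0$. Then $p_0\le1/2$, since otherwise $2Nq_0^{2N-1}<1$ for all $N\ge1$. Put $\rho=p/(2-p)$ and $t=-\log(1-\rho)$. Write $[y]_k$ and $(y)_k$ for falling and rising factorials.

Index (\ref{latent}) by the number $k=T-m$ of animals caught twice. Then $c_m=m!/\{k!(x_1-k)!(x_2-k)!\}$, $p^2/P=\rho$ and $2pq/P=1-\rho$. Hence
\[
r_p(x)=\sum_{k=0}^nu_k\frac{4^k[x_1]_k[x_2]_k}{[T]_{2k}},\qquad
u_k=\frac T{T-k}\binom{T-k}k\rho^k(1-\rho)^{T-2k},
\]
where $n=\lfloor T/2\rfloor$. Fix $N\ge1$ and put $\beta=T/(2N-1)$. We bound $\E_N\log r_p$ for each $T$.

For $T=1$ we have $\log r_p=-t$. For $T=2$ we have $r_p=(1+\rho)^2$ at $x=(1,1)$, which has probability $N/(2N-1)$, and $r_p=(1-\rho)^2$ otherwise. Thus
\begin{equation}
\E_N\log r_p=\log(1-\rho^2)+\frac1{2N-1}\log\frac{1+\rho}{1-\rho}\le\log(1-\rho^2)+\beta t\qquad(T=2).\label{two}
\end{equation}

Now let $T\ge3$. The hypergeometric factorial moments and the Chu--Vandermonde identity give
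\begin{equation}
\E_N\frac{4^k[x_1]_k[x_2]_k}{[T]_{2k}}=g_k:=\frac{[N]_k}{[N-\frac12]_k}=\sum_{j=0}^k\binom kj\frac{(\frac12)_j}{[N-\frac12]_j}.\label{gk}
\end{equation}
Let $\lambda_\pm$ be the roots of $\lambda^2=(1-\rho)\lambda+\rho\xi$. By Waring's formula and the factorization of the Chebyshev polynomials,
\[
\sum_ku_k\xi^k=\lambda_+^T+\lambda_-^T=(1-\rho)^{T-2n}\prod_{j=1}^n\Bigl\{(1-\rho)^2+4\rho\xi\cos^2\frac{(2j-1)\pi}{2T}\Bigr\}.
\]
At $\xi=1$ the roots are $1$ and $-\rho$, so $\sum u_k=1+(-\rho)^T$. Let $J$ have probabilities proportional to $u_k$. By Jensen's inequality,
\begin{equation}
\E_N\log r_p\le(-\rho)^T+\log\E g_J.\label{jensen}
\end{equation}
The product formula shows that $J$ is a sum of $n$ independent Bernoulli variables. Maclaurin's inequality therefore gives
\begin{equation}
\E\binom Jj\le\binom nj\Bigl(\frac{\E J}n\Bigr)^j.\label{mac}
\end{equation}
At $\xi=1$ we have $d\lambda_\pm/d\xi=\pm\rho/(1+\rho)$. Using $(-\rho)^T\le\rho^4$, we obtain
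\begin{equation}
1-\frac{2\E J}T=\frac{1-\rho}{1+\rho}\cdot\frac{1-(-\rho)^T}{1+(-\rho)^T}\ge\frac{1-\rho}{1+\rho}\cdot\frac{1-\rho^4}{1+\rho^4}\ge(1-\rho)^2.\label{meanJ}
\end{equation}

Suppose first that $T\le2N-1$. Then $\beta\le1$, and $[n]_j/[N-\frac12]_j\le\{n/(N-\frac12)\}^j$ for $j\le n$. By (\ref{gk}), (\ref{mac}) and (\ref{meanJ}),
\[
\E g_J\le\sum_{j\ge0}\frac{(\frac12)_j}{j!}\Bigl(\frac{\E J}{N-\frac12}\Bigr)^j=\Bigl(1-\beta\frac{2\E J}T\Bigr)^{-1/2}\le\Bigl(1-\frac{2\E J}T\Bigr)^{-\beta/2}\le e^{\beta t}.
\]

Suppose instead that $T=2N\ge4$. We have $g_k\le1+k/(2N-1)+\binom k2$. For $k\le2$ this follows from (\ref{gk}), and for $k\ge3$ from $g_k\le\prod_{i=1}^k2i/(2i-1)\le2\sqrt k$. By (\ref{meanJ}), $\E J\le T\rho$, and then (\ref{mac}) gives $\E\binom J2\le\binom{2N}2\rho^2$. Hence
\[
\log\E g_J\le\beta t+\binom{2N}2\rho^2.
\]

Finally let $B_j=\Pr(T=j|N)$. Since $p_0\le q_0$, we have $\binom{2N}2B_{2N}\le B_2$. Summing the bounds over $T$ and using (\ref{slope}),
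\[
\E[\log r_p;T\ge1|N]\le2t\,\E[\dot r;T\ge1|N]+B_2\{\log(1-\rho^2)+\rho^2\}+\sum_{j\ge3}B_j(-\rho)^j.
\]
The middle term is strictly negative. With $u=\rho p_0/q_0\in[0,1]$, the last sum is $q_0^{2N}\{(1-u)^{2N}-1+2Nu-\binom{2N}2u^2\}$, which is at most zero by Taylor's theorem. Averaging over $G$ gives $\Delta(p)<tp_0D\le0$.

\paragraph{Part (c).}
Here $c$ and $C$ denote positive constants depending only on $K$.

\emph{Step 1: remainder bounds.} Label the $T$ captures. Then $c_m\prod_jx_j!$ is at most the number of surjections from them onto $m$ rows, with equality for $m=T$. A set of size $T$ has at most $T^{2k}$ partitions into $T-k$ blocks, so $e_k\le T^{2k}$. If $pT^2$ is below a small constant, (\ref{series}) therefore gives $r_p=1+p\dot r+O(T^4p^2)$, with $|\dot r|\le CT$. If not, we use (\ref{crude}) and the bound $\E_\infty r_p\le K$ from (\ref{negbin}). In either case, with $U=2(\sqrt{r_p}-1)-p\dot r$,
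\begin{equation}
\log r_p-p\dot r\le\min(U,\;CT^5p^2),\qquad\E_\infty|U|\le CT^4p^2.\label{rem}
\end{equation}

\emph{Step 2: there is $T_0$ such that $\E_\infty U\le-cp^2$ for all $T\ge T_0$ and all $p$.} For $T\ge2$ we have $\E_\infty U=2(\E_\infty\sqrt{r_p}-1)$. Let $Y=(K/T)\sum_j(x_j-T/K)^2$ and $W=Y-(K-1)$. Then
\[
\E_\infty W=0,\qquad\E_NW=-(K-1)\frac{T-1}{KN-1}.
\]
A convex function of a sample sum has no larger mean without replacement than with replacement (Hoeffding 1963, Theorem 4). Applied to the fourth central moments of the $x_j$, this bounds $\E_NW^2$ and $\E_\infty W^2$ by $C$. We also have
\[
\Pr(L_T=L)\frac{T-1}{L-1}=p\Pr(L_{T-1}=L-1).
\]
So (\ref{negbin}) gives $\E_\infty r_pW^2\le C$, $\E_\infty r_pY\le K(K-1)q$, and
\[
\E_\infty r_p=K\Pr(L_T\equiv0),\qquad\E_\infty r_pW=-(K-1)pK\Pr(L_{T-1}\equiv-1),
\]
with congruences modulo $K$.

For any $y>0$, the Cauchy--Schwarz and Markov inequalities give
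\[
\E_\infty\sqrt{r_p}\le\{Kh_\infty(Y\le y)\}^{1/2}+\{K(K-1)q/y\}^{1/2}.
\]
Under $h_\infty$, $Y$ converges in law to $\chi^2_{K-1}$. Choose $y$ small, and then $\delta>0$ small, so that the right side is at most $1/2$ for $q\le\delta$ and large $T$. In that range $\E_\infty U\le-1$.

Now let $q>\delta$. For a $K$th root of unity $\omega$, we have $|\E\omega^{L_T}|=\{p^2/(p^2+q|1-\omega|^2)\}^{T/2}$. Hence, for some $\gamma<1$ and all $T\ge2$, each residue class has probability $1/K+O(p^2\gamma^T)$. For large $T$ it follows that $|\E_\infty(r_p-1)W|\ge p/2$, and so
\[
\frac{p^2}4\le\E_\infty(\sqrt{r_p}-1)^2\;\E_\infty\{(\sqrt{r_p}+1)^2W^2\}\le C\,\E_\infty(\sqrt{r_p}-1)^2.
\]
Therefore $\E_\infty U=\E_\infty(r_p-1)-\E_\infty(\sqrt{r_p}-1)^2\le Cp^2\gamma^T-cp^2$, which completes the step.

\emph{Step 3: return to the true law.} For $T^2\le N$,
\[
\frac{h_N(x)}{h_\infty(x)}=\frac{\prod_j\prod_{l<x_j}(1-l/N)}{\prod_{l<T}\{1-l/(KN)\}}=1+O(T^2/N).
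\]
By (\ref{rem}) and Step 2, $\E_NU\le-cp^2+CT^6p^2/N\le-cp^2/2$ when $N$ is large and $T\in\mathcal T=[T_0,N^{1/7}]$. Assume (\ref{threshold}), so that (\ref{slope}) is at most zero. Then
\[
\Delta(p)\le p^2\bigl\{-\tfrac c2\Pr(T\in\mathcal T)+C\,\E[T^5;T\notin\mathcal T]\bigr\}.
\]
Condition (\ref{threshold}) also gives $\Lambda:=KNp_0\le2\log(KN)$. Hence, as $\Lambda\to\infty$, we have $N\to\infty$, $\Pr(T<T_0)\to0$, and
\[
\E[T^5;T>N^{1/7}]\le C(1+\Lambda)^6N^{-1/7}\to0,
\]
uniformly under (\ref{threshold}). The brace is thus negative once $\Lambda$ exceeds some $\Lambda_K$. \hfill$\square$

\paragraph{Remark.}
Condition (\ref{threshold}) alone does not imply collapse for all $K$. Take $N=1$ and $p_0=\Lambda/K$ with $\Lambda$ fixed, so that (\ref{threshold}) holds for large $K$. The term $N=1$ of $m_{p_0}$ gives $r_{p_0}\ge\Lambda^Tq_0^K/(T-1)!$. Hence $\liminf_K\Delta(p_0)\ge\E[\log(Te^{-\Lambda}\Lambda^T/T!);T\ge1]$, with $T$ Poisson$(\Lambda)$. This equals $\frac12\log\Lambda+O(1)$, which is positive for large $\Lambda$.

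\subsection{Proof of the theorem for hierarchical priors}

Write $\pi=\pi_{\eta_0}$, $v_N=\pi(N+1)/\pi(N)$ and $v=\lim v_N\in[0,1]$. Let $\iota(N)=N$. Call a sequence $\phi$ \emph{admissible} if $\pi\phi$ is polynomially bounded. For such $\phi$ define
\[
(Q_q\phi)(N)=\sum_xf_p(x|N)\,\E[\phi(N')|x,p],
\]
where $N'$ has the posterior law under the prior $\pi$.

\medskip
\noindent{\bf Lemma 5.} {\it Let $K\ge2$, and let $\pi$ be a strictly positive probability mass function satisfying (R3). For every finite-dimensional space $V$ of admissible sequences, the set $\{q\in(0,1):\iota\in Q_qV\}$ has no accumulation point in $(0,1)$.}

\medskip
\noindent{\bf Proof.} Suppose that it has one.

\emph{Step 1: continuation to $q=0$.} The posterior weights of $N'\ge\max x$ are proportional to $\pi(N')z^{N'-\max x}\prod_j\binom{N'}{x_j}$. So $(Q_q\phi)(N)$ is meromorphic in $|q|<1$, has no pole on $[0,1)$, and equals $\phi(N)$ at $q=0$.

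Take a basis $(\phi_i)$ of $V$, and points $(N_j)$ for which the matrix $(\phi_i(N_j))$ is square and invertible. By Cramer's rule, the equations $\sum_ic_i(q)(Q_q\phi_i)(N_j)=N_j$ define meromorphic functions $c_i$ that are analytic at zero. For each $N$, the identity $\sum_ic_i(q)(Q_q\phi_i)(N)=N$ holds on our set, apart from the isolated zeros of the determinant. It therefore holds identically. Expanding the $c_i$ at zero gives sequences $\psi_n\in V$, with $\psi_0=\iota$, such that
\begin{equation}
Q_q\sum_{n\ge0}q^n\psi_n=\iota.\label{formal}
\end{equation}
Because $V$ has finite dimension,
\begin{equation}
\psi_n\in\mathrm{span}(\psi_1,\dots,\psi_{n-1})\quad\text{for all large }n.\label{span}
\end{equation}

\emph{Step 2: the coefficients of the kernel.} Put $q=s/N$, $y_j=N-x_j$ and $y_*=\min_jy_j$. The $y_j$ are independent $\mathrm{Bin}(N,s/N)$. Given $y$, the jump $I=N'-N$ equals $k-y_*$, where $k\ge0$ has weights proportional to
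\begin{equation}
\frac{s^{Kk}}{\prod_j(y_j-y_*+1)_k}\prod_{l=1-y_*}^{k-y_*}v_{N+l-1}\Bigl(1+\frac lN\Bigr)^K.\label{weights}
\end{equation}
Write $\Pr(I=i)=\sum_nw_n(N,i)s^n$. Only terms with $\sum_jy_j+Kk\le n$ contribute to $w_n$. Thus $w_n(N,i)=0$ for $|i|>n$. For $N>n$, $w_n(N,i)$ is a fixed polynomial in $1/N$ and the $v_{N+l}$ with $|l|\le n$. It therefore has a limit $w_n(i)$ as $N\to\infty$, and $\sum_iw_n(i)=0$ for $n\ge1$.

Let $\beta_n(N)=\sum_ii\,w_n(N,i)$ and $\gamma_n(N)=\psi_n(N)/N^n$. Comparing coefficients in (\ref{formal}) gives, for $n\ge1$ and $N\to\infty$,
\begin{equation}
\gamma_n(N)=-\beta_n(N)-\sum_{m=1}^{n-1}\sum_{|i|\le m}\{w_m(i)+o(1)\}\gamma_{n-m}(N+i).\label{rec}
\end{equation}

We need two coefficients explicitly. Put $u=v_N(1+1/N)^K$. The vector $y=0$ has probability $1-Ks+O(s^2)$ and gives $\E(k|y)=us^K+O(s^{2K})$. The unit vectors have total probability $Ks+O(s^2)$ and give $us^K/2+O(s^{2K})$. Also $\E y_*=\{1-(1-s/N)^N\}^K+O(s^{2K})$. Since $K\ge2$, it follows that
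\begin{equation}
\beta_K=u-1,\qquad\beta_{K+1}=-\frac K2\Bigl(u-1+\frac1N\Bigr).\label{first}
\end{equation}

\emph{Step 3: the limit model.} Setting $1/N=0$ and all $v_{N+l}=v$ makes the $y_j$ independent Poisson$(s)$. The weights (\ref{weights}) then have sum $F_y(vs^K)$, where
\[
F_y(\zeta)=\sum_{k\ge0}\frac{\zeta^k}{\prod_j(y_j-y_*+1)_k}.
\]
We have $F_y\ge1$ on $[0,\infty)$, and every derivative of $F_y$ is bounded in modulus by $e^{|\zeta|}$. So $|F_y|\ge1/2$ on a complex neighbourhood of $[0,\infty)$ that does not depend on $y$. The conditional moments of $k$ are analytic there and locally bounded, uniformly in $y$.

Consequently, the mean of any polynomial in $s$, $y$, $y_*$ and these conditional moments is analytic in $s$ near $[0,\infty)$, and its Taylor series at zero can be computed term by term. If that series terminates, the mean is a polynomial on all of $[0,\infty)$.

\emph{Step 4: the case $v<1$.} Let $d_n=\lim_N\beta_n(N)$. Induction in (\ref{rec}), with $\sum_iw_m(i)=0$, gives $\gamma_n(N)\to-d_n$. By (\ref{span}), $\gamma_n(N)=O(1/N)$ for large $n$, so $d_n=0$ for large $n$. Hence $\E I=\sum d_ns^n$ is a polynomial in the limit model. Its degree is at least $K\ge2$, because $d_K=v-1\ne0$.

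On the other hand, the ratio of consecutive weights gives
\[
\E(k^K|y)\le\E\Bigl[\prod_j(y_j-y_*+k)\Big|y\Bigr]=vs^K.
\]
So $0\le\E k\le s$. Also $0\le\E y_*\le s$, and hence $|\E I|\le s$ for all $s\ge0$. This is a contradiction.

\emph{Step 5: the case $v=1$.} In the limit model, $y'=(y_j+I)_j$ is now a fresh draw from the law of $y$ given the differences $y_j-y_1$. So $I=y_1'-y_1$ is a difference of two Poisson$(s)$ variables. It has mean zero, and $\E|I|^r=O(s^{r/2})$ as $s\to\infty$. The leading term used in Step 4 vanishes, and we go to the next order.

Put $\epsilon_N=-\log v_N$, which tends to zero and is eventually nonnegative. Put $a_{n,N}=1/N+\sum_{|l|\le n}|\epsilon_{N+l}|$. Expanding the polynomial $\beta_n$ gives
\[
\beta_n(N)=\sum_{|l|\le n}\alpha_{n,l}\epsilon_{N+l}+\frac{\tau_n}N+O(a_{n,N}^2).
\]
Let $\sigma_n=-\sum_l\alpha_{n,l}$. To identify $\sigma_n$ and $\tau_n$, set all $\epsilon_{N+l}$ equal to $\epsilon$. To first order, the weights (\ref{weights}) are multiplied by $1-\epsilon I+K(I^2+I)/(2N)$, up to a factor free of $k$. The probability of $y$ is multiplied by $1+\sum_j\{y_j-(y_j-s)^2\}/(2N)$. Thus $\sigma_n$ and $\tau_n$ are the Taylor coefficients of the following functions in the limit model:
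\begin{align*}
\sigma(s)&=\E\,\mathrm{Var}(I|y),\\
\tau(s)&=\frac K2\,\E\,\mathrm{Cov}(I,I^2+I|y)+\frac12\,\E\Bigl[I\sum_j\{y_j-(y_j-s)^2\}\Bigr].
\end{align*}
By H\"older's inequality, both are $O(s^{3/2})$ as $s\to\infty$.

Let $Z_L=\sum_{N<L}\epsilon_N=\log\{\pi(0)/\pi(L)\}$. Since $\pi$ is summable and eventually nonincreasing, $Z_L\ge\log L-O(1)$. Choose a subsequence along which $(\log L)/Z_L\to\vartheta\in[0,1]$. Along it define
\[
\mathcal A(\phi)=\lim_LZ_L^{-1}\sum_{N=1}^L\phi(N),
\]
when the limit exists. This average is unchanged by shifting a bounded sequence. It vanishes on sequences that are $o(a_{n,N})$, because $\sum_{N\le L}a_{n,N}=O(Z_L)$. In particular,
\[
\mathcal A(\beta_n)=d_n:=\vartheta\tau_n-\sigma_n.
\]

Induction in (\ref{rec}) now gives $\gamma_n(N)=O(a_{n,N})$ and $\mathcal A(\gamma_n)=-d_n$. By (\ref{span}), $\gamma_n(N)=O(a_{n,N}/N)$ for large $n$, so $d_n=0$ for large $n$. Hence $\vartheta\tau-\sigma$ is a polynomial, and its growth forces its degree to be at most one. But (\ref{first}) gives
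\[
d_K=K\vartheta-1,\qquad d_{K+1}=-\frac K2\{(K+1)\vartheta-1\},
\]
and these cannot both vanish. This contradiction proves the lemma. \hfill$\square$

\paragraph{Construction of $g$.}
For $\theta=(p,\eta)$ let $m_\theta(x)=\sum_N\pi_\eta(N)f_p(x|N)$, and let $\theta_0=(p_0,\eta_0)$. Put $\chi_i=\partial_i\log\pi_{\eta_0}$ and $V=\mathrm{span}(1,\iota,\chi_1,\dots,\chi_d)$. By (R1) these sequences are admissible. Let $\mathcal E=\{p:\iota\in Q_{1-p}V\}$. By Lemma 5 it has no accumulation point in $(0,1)$.

At a site with $N$ animals, the expected scores at $\theta_0$ are
\[
(Q_{q_0}\chi_i)(N)\ \text{ for }\eta_i,\qquad\frac K{q_0}(\iota-Q_{q_0}\iota)(N)\ \text{ for }p.
\]
Let $p_0\notin\mathcal E$. Since $Q_{q_0}1=1$, the last sequence is not a linear combination of $1$ and the other $d$. Regard all of them as linear functionals on the finitely supported sequences. There is then a finitely supported $g$, with $\sum g(N)=0$, such that
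\[
u(\theta)=\sum_Ng(N)\sum_xf_{p_0}(x|N)\log m_\theta(x)
\]
satisfies $\nabla_\eta u(\theta_0)=0$ and $\partial_pu(\theta_0)=1$. This is a finite sum, so by (R1) it is twice continuously differentiable for $p$ near $p_0$ and $\eta\in H$.

For small $\varepsilon$, $G=\pi+\varepsilon g$ is a probability distribution with $G\le2\pi$. Under it, $\ell(\theta)=\E\log m_\theta(X)$ satisfies
\begin{equation}
\ell(\theta)-\ell(\theta_0)=-\KL(m_{\theta_0}\|m_\theta)+\varepsilon\{u(\theta)-u(\theta_0)\}.\label{split}
\end{equation}
We have $0\ge\log m_\theta(X)\ge\log\pi_\eta(N)+KN\log\min(p,q)$, where $N$ is the true abundance. By (R2), $\ell$ is therefore finite and continuous on $(0,1)\times H$. By Scheff\'e's lemma, $m_\theta(x)$ is continuous on $[0,1]\times H$.

\paragraph{Displacement of the posterior.}
Marginalization does not increase divergence. Comparing the joint laws of $(N,x)$ gives $\KL(m_{\theta_0}\|m_{(p,\eta_0)})\le C(p-p_0)^2$ near $p_0$. So for a small fixed $c_1>0$, the point $\theta_1=(p_0+c_1\varepsilon,\eta_0)$ satisfies
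\[
\ell(\theta_1)-\ell(\theta_0)\ge c_1\varepsilon^2/2 .
\]

Next, the linear map $\nu\mapsto\sum_N\nu(N)f_{p_0}(\cdot|N)$ is injective on polynomially bounded sequences. Indeed, multiplying by $\xi^T$ and summing over $x$ gives $\sum_N\nu(N)(q_0+p_0\xi)^{KN}$ for $0\le\xi<1$. By (R2), finitely many coordinates of $\eta\mapsto m_{(p_0,\eta)}$ thus have a derivative of rank $d$ at $\eta_0$. By compactness, finitely many more separate $\eta_0$ from all points outside a given neighbourhood of it. So there are a finite set $F$ and $c_2>0$ with
\[
\sum_{x\in F}|m_{(p_0,\eta)}(x)-m_{\theta_0}(x)|\ge c_2|\eta-\eta_0|\qquad(\eta\in H).
\]
These coordinates are Lipschitz in $p$ near $p_0$. There, Pinsker's inequality gives
\[
\KL(m_{\theta_0}\|m_\theta)\ge c_3|\eta-\eta_0|^2-C(p-p_0)^2 .
\]
Also $u(\theta)-u(\theta_0)\le C|p-p_0|+C|\eta-\eta_0|^2$. On $A=\{|p-p_0|\le c\varepsilon\}\times H$, equation (\ref{split}) therefore yields
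\[
\ell(\theta)-\ell(\theta_0)\le-(c_3-C\varepsilon)|\eta-\eta_0|^2+C(c+c^2)\varepsilon^2<c_1\varepsilon^2/2,
\]
provided that $c$ and $\varepsilon$ are small. Lemma 4 completes the proof of Theorem 2. \hfill$\square$

\paragraph{The Poisson--lognormal family.}
For the other families named in Section 2.3, regularity follows from the explicit mass functions, and $v<1$. For the Poisson--lognormal, (R1) holds because the parameter derivatives of the lognormal density have bounded $L^1$ norms. Condition (R2) holds because all moments are finite, $-\log\pi_\eta(N)=O(N\log N)$, and the first two factorial moments determine $\eta$ with nonsingular Jacobian.

For (R3), a Poisson mixture over a unimodal density is unimodal (Holgate 1970), so $v_N\le1$ eventually. By the Cauchy--Schwarz inequality, $(N+1)v_N$ is nondecreasing. So $v_N\le1-2\delta$ would force $v_n\le1-\delta$ for $(1-\delta)N\le n\le N$. This is impossible for large $N$, since $\pi(N)=e^{-o(N)}$. Hence $v_N\to1$.

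\subsection{Proof of Proposition 3}

(a) Under the scale prior, a site with $M\ge1$ contributes a factor proportional to $p^Tq^{KM-T}/P^M$. This is the product, over the animals caught, of the probabilities of their histories given capture. It is continuous on $[0,1]$ and at most one. Since $K\ge2$, the conditional law of a history determines $p$, so the expected logarithm has its unique maximum at $p_0$.

Under the Poisson$(\lambda)$ family there is an additional factor proportional to $e^{-\lambda P}(\lambda P/\lambda_{\max})^M\le1$. Its expected logarithm is largest when $\lambda P=\E M$, which holds at $p=p_0$, $\lambda=\E N$. Lemma 4 applies in both cases.

(b) Draw an integer $B\ge1$ from a distribution with full support. Draw the probabilities of $\{0\},\dots,\{B-1\},[B,\infty)$ uniformly from the simplex, and spread the last of them over $N\ge B$ in proportions $2^{-(N-B+1)}$. This defines a random $\pi$. Give $p$ an independent beta prior.

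The divergence $\KL(G\|\pi)$ is at most the divergence between the grouped distributions plus $(\log2)\,\E(N-B+1)_+$. It is therefore arbitrarily small with positive prior probability. The divergence between the laws of the counts exceeds $\KL(G\|\pi)$ by at most $O((p-p_0)^2)$. So every Kullback--Leibler neighbourhood of the true law of the counts has positive prior mass. Under this condition, the theorem of Schwartz (1965) states that the posterior of every weak neighbourhood of that law tends to one almost surely.

Let $m(i,j)$ be the probability that the first two counts are $i$ and $j$. For each fixed $N$, and hence for every mixture over $N$,
\[
p\,m(1,0)=q\,\{m(1,1)-2m(2,0)\}.
\]
The true value of $m(1,0)$ is positive, so near the true law $p$ is a continuous function of three cell probabilities. Its posterior is therefore consistent. \hfill$\square$

\end{document}
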